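\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{When can principal component scores be recovered from high-dimensional data with arbitrarily dependent variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plots of principal component scores are a standard way of looking at high-dimensional data. Hellton and Thoresen proved that such a plot converges to a scaled and rotated population plot if the leading eigenvalues grow linearly with the dimension and the components are $\rho$-mixing with finite fourth moments. We ask when this limit can be reached without such assumptions, and give an answer in two parts. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the population eigenvalues, let $m$ components be plotted, and put $\omega^2=\sum_{j>m}\lambda_j^2$. First, we construct corrected scores which have the same limit whenever $\lambda_m\gg\lambda_{m+1}+\omega/\sqrt n$, for fixed or growing sample size $n$. The other components may be arbitrarily dependent and need only have variances. The correction has no tuning parameters, and its rate is optimal for large dimensions. Second, under a Lindeberg condition, we find the exact signal strength at which a recovery guarantee becomes possible. For one symmetric standardized score $z$, it is given by $n\lambda_1^2(\E|z|^{4/3})^3=\omega^2$. For normal scores, this threshold is about $1.32$ times the one known for independent noise.
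\end{abstract}

\section{Introduction}
The first look at a large data set is often a plot of two or three principal component (PC) scores. In genomics, such plots are used to detect ancestry and other subgroups, although the number of variables, $p$, exceeds the number of observations, $n$, by orders of magnitude.

The sample eigenvectors are generally inconsistent in this situation (Paul, 2007; Jung \& Marron, 2009). Hellton \& Thoresen (2017) explained why the plots can be trusted nonetheless. For pervasive signals, whose eigenvalues are proportional to $p$, the sample scores converge to a scaling and rotation of the population scores as $p\to\infty$. Their mixing condition, however, forces all observations to have the same noise level in the limit. This excludes samples of unequal technical quality and subpopulations of unequal variability.

We start by reviewing what is known, and show by two examples that the classical scores can fail when the mixing condition is dropped. We then correct the matrix of inner products from which the scores are computed. The corrected scores reach the limit of Hellton \& Thoresen without mixing, fourth moments or pervasiveness. Finally, we determine how weak the signal may be before no method can guarantee an informative plot. The answer differs from the usual phase transition, and it depends on the moment of order $4/3$ of the scores.

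\section{Principal component scores}
\subsection{Model and notation}
Let $X=[x_1,\dots,x_n]$ have independent and identically distributed (iid) columns in $\mathbb R^p$, with mean zero and covariance matrix $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$. Fix $m$, let $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, and let $V$ contain the corresponding eigenvectors. With the standardized population scores $z_i=\Lambda^{-1/2}V^Tx_i\in\mathbb R^m$, we have
\begin{equation}\label{model}
x_i=V\Lambda^{1/2}z_i+e_i,\qquad x_i^Tx_k=z_i^T\Lambda z_k+e_i^Te_k .
\end{equation}
We call $e_i$ the noise. It is uncorrelated with $z_i$, but need not be independent of it. Put
\[
\Gamma=\E e_ie_i^T,\qquad \omega^2=\tr\Gamma^2=\sum_{j>m}\lambda_j^2,\qquad r=\lambda_{m+1}+\frac{\omega}{\sqrt n}.
\]
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

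Let $Z$ be the $n\times m$ matrix with rows $z_i^T$, and let $W=n^{-1}\Lambda^{1/2}Z^TZ\Lambda^{1/2}$ have eigenvalues $\hat\Lambda(W)=\diag(\hat\lambda_j(W))$ and eigenvectors $\hat V(W)$. The scaled and rotated population scores are
\begin{equation}\label{target}
Z^*=Z\Lambda^{1/2}\,\hat V(W)\,\hat\Lambda(W)^{-1/2}.
\end{equation}
A \emph{rule} is any function of the data returning an $n\times m$ matrix $Z'$. We measure its quality by the squared vector correlation of Hotelling (1936),
\[
R^2(Z')=\frac{\det(Z'^TZ)^2}{\det(Z'^TZ')\det(Z^TZ)},
\]
taken to be zero if the denominator vanishes. This is the product of the squared canonical correlations. It is one when the plot is an invertible linear image of the population plot, and zero when some direction of that plot is lost.

Limits are taken as $p\to\infty$, and the distribution of $x_i$ may change with $p$. We use one condition throughout, which concerns only the $m$ plotted components.
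\begin{itemize}
\item[(A)] The vector $z_i$ converges in distribution to a vector $\zeta$ with $\E\zeta\zeta^T=I_m$. Either $n\to\infty$, or $n\ge4m$ is fixed and the law of $\zeta$ gives no mass to any proper linear subspace.
\end{itemize}
Under (A), $\|z_i\|^2$ is uniformly integrable.

\subsection{Earlier results}
The classical standardized scores $\hat Z$ are the leading eigenvectors of the dual matrix $X^TX$, scaled to length $\sqrt n$. Shen et al.\ (2012) described them for eigenvalues growing faster than $p$. Theorem 1 of Hellton \& Thoresen (2017) states that $\hat Z-Z^*\to0$ in probability for fixed $n$, if $\lambda_j=\sigma_j^2p$ for $j\le m$ with distinct $\sigma_j^2$, and
\begin{itemize}
\item[(C1)] the sequence of all standardized scores is $\rho$-mixing with finite fourth moments;
\item[(C2)] $p^{-1}\tr\Gamma\to\tau^2$ and $\omega/\tr\Gamma\to0$.
\end{itemize}
Jung (2022) added rates and estimated the scaling. Yata \& Aoshima (2020) treated mixtures, assuming concentration of the noise lengths.

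Weaker signals have mostly been studied for $n\to\infty$. The cross-data-matrix method of Yata \& Aoshima (2010) avoids mixing but keeps fourth moments. Bai \& Ng (2023) and Fan et al.\ (2024) analyse weak factors under moment or tail conditions on the noise. Zhang et al.\ (2022) handle independent heteroscedastic noise entries by imputing the diagonal. The result closest to our Theorem~\ref{main} is that of Abbe et al.\ (2022), who delete the diagonal of $X^TX$. For spikes of comparable size, their signal condition corresponds to $r/\lambda_m\to0$. They require sub-Gaussian noise and $n\to\infty$, and obtain bounds in stronger norms than ours.

For iid noise entries and $p/n\to\infty$, Feldman (2021) showed that the squared correlation between sample and true scores tends to $\max(0,1-\theta^{-2})$, where in our notation $\theta=\lim\sqrt n\lambda_1/\omega$. The result closest to our Theorem~\ref{threshold} is that of Ding et al.\ (2020). They reach the corresponding threshold $\theta=1$ in a symmetric matrix model whose noise entries are independent with only two moments. Zhang \& Mondelli (2024) give thresholds for normal noise with known row and column covariances. None of these results allows noise of which only the covariance is restricted.

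\section{Dependence and the dual matrix}
\subsection{Examples}
In both examples $m=1$, the score is standard normal and independent of the noise, and all non-spiked eigenvalues equal one.

\subsubsection{Example 1: Unequal noise levels}
Let $\lambda_1=p$ and $e_i=\sigma_i\xi_i$. Here $\xi_i$ is standard normal in the other $p-1$ coordinates, and $\sigma_i$ is independent of it, bounded and continuously distributed, with $\E\sigma_i^2=1$. For fixed $n$,
\[
p^{-1}X^TX\to ZZ^T+\diag(\sigma_1^2,\dots,\sigma_n^2),
\]
and almost surely $Z$ is not an eigenvector of the limit. The classical scores thus miss $Z^*$, although only the mixing condition fails. This effect is known from factor analysis (Bai, 2003).

\subsubsection{Example 2: Rare variants}
Let $q=p-1\sim n^{3/2}$, and let $e_i$ equal $\pm\sqrt q$ in one of $q$ coordinates and zero elsewhere, with coordinate and sign chosen uniformly. Take $n^{1/4}\ll\lambda_1\ll n^{1/2}$. Then $X^TX=qI+qH+\lambda_1ZZ^T$, where $H_{ik}=\pm1$ if $i\ne k$ share a coordinate, and $H_{ik}=0$ otherwise.

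The number of observations sharing a coordinate is $O_P(\sqrt n)$. With probability tending to one it is positive, and then $H$ has an eigenvalue of at least one. Since $\|\lambda_1ZZ^T\|=o_P(q)$, the leading eigenvector concentrates on these few observations, and $R^2(\hat Z)\to0$. The same happens when the diagonal is deleted. Yet $r/\lambda_1\to0$.

\subsection{Corrected scores}
In view of Example 2, we replace every entry of $X^TX$. Divide the observations into four fixed groups whose sizes differ by at most one. For a group $A$ and sign vectors $y_i\in\{-1,1\}^m$, let
\[
U_A=\frac1{|A|}\sum_{i\in A}x_iy_i^T .
\]

\begin{definition}[Corrected scores]\label{def}
Assign to each of the sixteen blocks of $X^TX$ two distinct groups $A$ and $B$ which contain neither its rows nor its columns. Choose signs in $A$ and $B$ for which $|\det(U_B^TU_A)|$ is at least a fixed positive fraction of its maximum. For $(i,k)$ in the block, put
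\[
L_{ik}=x_i^TU_A\,(U_B^TU_A)^{-1}\,U_B^Tx_k,
\]
or zero if the inverse does not exist. The corrected scores $\check Z$ are the $m$ leading eigenvectors of $\check L=(L+L^T)/2$, scaled to length $\sqrt n$.
\end{definition}

Suitable signs can be found in polynomial time (Appendix~\ref{appA}). For $m=1$, the formula is Spearman's tetrad identity applied to two signed averages. Signed averages go back to Thurstone's centroid method, the splitting follows Yata \& Aoshima (2010), and the determinant criterion is the maximal-volume principle of Goreinov \& Tyrtyshnikov (2001). The use of signs means that the noise must be controlled only in the cut norm, an idea exploited for sparse networks by Gu\'edon \& Vershynin (2016).

\section{Asymptotic results for the scores}

\begin{theorem}\label{main}
Assume (A) and $r/\lambda_m\to0$. Then
\[
n^{-1}\|\check L-Z\Lambda Z^T\|_F=O_P(r),\qquad 1-R^2(\check Z)=O_P(r^2/\lambda_m^2).
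\]
Let $\Delta_j$ be the distance from $\hat\lambda_j(W)$ to the nearest of zero and the other eigenvalues of $W$. With suitable signs of the columns of $\check Z$,
\[
\frac1n\sum_{i=1}^n(\check z_{ij}-z^*_{ij})^2=O_P(r^2/\Delta_j^2),\qquad j=1,\dots,m .
\]
\end{theorem}

The proof is in Appendix~\ref{appA}. Nothing is assumed about the noise beyond its eigenvalues, and $\lambda_1/\lambda_m$ may diverge.

In the setting of Hellton \& Thoresen, (C2) gives $r=o(p)$, while $\Delta_j/p$ does not depend on $p$. The corrected and classical scores then have the same limit \eqref{target}, but the corrected scores do not need (C1). If the non-spiked eigenvalues are bounded and $n$ is fixed, linear growth can be weakened to $\lambda_m/\sqrt p\to\infty$. Both examples above are covered.

For $m=1$ and $n\to\infty$, we have $Z^*=\sqrt n\,Z/\|Z\|$, and the mean squared error is $O_P(r^2/\lambda_1^2)$. The next result, proved in Appendix~\ref{appC}, shows that no rule has a better rate, even for normal data.

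\begin{proposition}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2m$, $p\ge Cn^3$ and $\lambda_m>\lambda_{m+1}=\dots=\lambda_p>0$. For every rule $Z'$, there is a normal distribution with these eigenvalues under which
\[
\Pr\{1-R^2(Z')\ge c\min(1,r^2/\lambda_m^2)\}\ge1/2 .
\]
\end{proposition}

\subsection{The exact threshold}
We now turn to spikes of the same order as $\omega/\sqrt n$. We choose the unit of measurement so that $\omega^2/n\to1$, and assume the following.
\begin{itemize}
\item[(B1)] $n\to\infty$, $\lambda_{m+1}/\lambda_m\to0$, and $\sqrt n\lambda_j/\omega\to\theta_j\in(0,\infty)$ for $j\le m$.
\item[(B2)] $\E\{(x_1^Tx_2)^2;\ |x_1^Tx_2|>t\sqrt n\,\omega\}=o(\omega^2)$ for every $t>0$.
\end{itemize}
The second is a Lindeberg condition on a single inner product. It holds, for instance, whenever $(x_1^Tx_2)^2/\omega^2$ is uniformly integrable. Define
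\[
\kappa=\min_{\|u\|=1}\big(\E|u^T\zeta|^{4/3}\big)^{3/2}\in(0,1].
\]

\begin{theorem}\label{threshold}
Fix $\theta_1,\dots,\theta_m$ and the law of $\zeta$, and consider the sequences of distributions that satisfy (A), (B1) and (B2).
\begin{itemize}
\item[(a)] If $\kappa\theta_m>1$, then for every $\varepsilon>0$ there is one rule $Z'$ such that, along every such sequence,
\[
\liminf\E R^2(Z')\ \ge\ \prod_{j=1}^m\Big(1-\frac1{\kappa^2\theta_j^2}\Big)-\varepsilon .
\]
\item[(b)] If $\kappa\theta_m<1$ and $\zeta$ is spherically symmetric, then for every rule $Z'$ there is such a sequence along which $R^2(Z')\to0$ in probability.
\end{itemize}
\end{theorem}

The two parts are proved in Appendices~\ref{appB} and~\ref{appC}. For $m=1$, spherical symmetry just means that $\zeta$ and $-\zeta$ have the same law. The non-spiked eigenvalues in (b) can be prescribed up to interlacing.

The exponent $4/3$ arises as follows. The rule in (a) estimates the noise level $d(x)=x^T\Sigma x/n$ of each observation, which has mean close to one, and gives the observation weight close to $d^{-1/2}$. For $m=1$, the signal is thereby multiplied by $\E(z^2d^{-1/2})$. By H\"older's inequality, this factor is smallest when $d$ is proportional to $|z|^{4/3}$, and it then equals $\kappa$. Part (b) shows that no other method has a lower threshold for noise of this form.

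\section{Implications for visualization}
Suppose that the scores are normal and that $\lambda_{m+1}/\lambda_m\to0$. Then $\E|\zeta_1|^{4/3}\approx0.831$ and $1/\kappa\approx1.32$. Depending on $\theta_m=\lim\sqrt n\lambda_m/\omega$, there are three cases.

\subsection{Case I: A faithful plot}
If $\theta_m=\infty$, the corrected plot is asymptotically a scaled and rotated population plot, whatever the noise distribution. In Examples 1 and 2, the distortion is therefore caused by the method and can be removed.

\subsection{Case II: A blurred plot}
If $1/\kappa<\theta_m<\infty$, and (B1) and (B2) hold, one can obtain a plot whose expected vector correlation with the population plot stays positive. The guarantee has the same form as for independent noise, with each $\theta_j$ replaced by $\kappa\theta_j$.

\subsection{Case III: A lost component}
If $\theta_m<1/\kappa$, the last component may be invisible to every method. This includes the range $1<\theta_m<1/\kappa$, where classical PCA would detect it under independent noise. At the threshold, protection against dependence thus costs a factor $\kappa^{-2}\approx1.74$ in sample size. The unfavourable noise is normal given the scores. It is merely stronger for observations far from the centre of the plot.

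\section{Discussion}
The mixing and moment conditions of Hellton \& Thoresen (2017) are needed for the classical way of computing scores, but the limit itself can be reached without them. Dependence leaves the order of the required signal unchanged, and it changes the threshold by the factor $1/\kappa$.

The results have some limitations. Theorem~\ref{main} concerns corrected scores, as it must by the examples. For fixed $n$, it requires $n\ge4m$ and scores in general position, which the earlier theorem does not. We have not shown that the term $\lambda_{m+1}$ in $r$ is necessary when it dominates $\omega/\sqrt n$. The rule in Theorem~\ref{threshold}(a) uses an exponentially large search, so it locates the threshold without being a practical method. The threshold for asymmetric scores, and without (B2), remains to be determined.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
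Abbe, E., Fan, J. \& Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} \textbf{50}, 2359--2385.

Alon, N. \& Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} \textbf{35}, 787--803.

Arora, S., Karger, D. \& Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} \textbf{58}, 193--210.

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} \textbf{71}, 135--171.

Bai, J. \& Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} \textbf{235}, 1893--1916.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. \& Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} \textbf{64}, 4872--4894.

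Bubeck, S., Ding, J., Eldan, R. \& R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} \textbf{49}, 503--532.

Ding, J., Hopkins, S. B. \& Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.

Fan, J., Yan, Y. \& Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Feldman, M. J. (2021). Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.

Goreinov, S. A. \& Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} \textbf{280}, 47--51.

Gu\'edon, O. \& Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} \textbf{165}, 1025--1049.

Hellton, K. H. \& Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? \emph{Scand. J. Statist.} \textbf{44}, 581--597. arXiv:1401.2781.

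Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} \textbf{28}, 321--377.

Jiang, T. \& Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} \textbf{28}, 804--847.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. \emph{Statist. Sinica} \textbf{32}, 939--959.

Jung, S. \& Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} \textbf{37}, 4104--4130.

Kong, W. \& Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} \textbf{45}, 2218--2247.

Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach spaces}. Springer, Berlin.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} \textbf{17}, 1617--1642.

Shen, D., Shen, H., Zhu, H. \& Marron, J. S. (2012). High dimensional principal component scores and data visualization. arXiv:1211.2679.

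Yata, K. \& Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. \emph{J. Mult. Anal.} \textbf{101}, 2060--2077.

Yata, K. \& Aoshima, M. (2020). Geometric consistency of principal component scores for high-dimensional mixture models and its application. \emph{Scand. J. Statist.} \textbf{47}, 899--921.

Yu, Y., Wang, T. \& Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} \textbf{102}, 315--323.

Zhang, A. R., Cai, T. T. \& Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} \textbf{50}, 53--80.

Zhang, Y. \& Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.
\par}

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{main}}\label{appA}

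\begin{lemma}\label{cut}
Let $e_1,e_2,\dots$ be any iid vectors with $\E e_ie_i^T=\Gamma$, and let $\mathcal K_A=\{|A|^{-1}\sum_{i\in A}y_ie_i:|y_i|\le1\}$. For disjoint $A$ and $B$,
\begin{align*}
\E\sup_{t\in\mathcal K_A}\|\Gamma^{1/2}t\|&\le\|\Gamma\|+2\|\Gamma\|_F|A|^{-1/2},\\
\E\sup_{t\in\mathcal K_A,\,t'\in\mathcal K_B}|t^Tt'|&\le\|\Gamma\|+2\|\Gamma\|_F\big(|A|^{-1/2}+|B|^{-1/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar e=|A|^{-1}\sum_{i\in A}\epsilon_ie_i$ with independent random signs $\epsilon_i$. For a fixed compact set $\mathcal T$, the contraction principle states that $\E\sup_{\mathcal T}\sum\epsilon_i|e_i^Tt|\le\E\sup_{\mathcal T}\sum\epsilon_ie_i^Tt$ (Ledoux \& Talagrand, 1991, Chapter 4). Symmetrization and $\E|e_i^Tt|\le\|\Gamma^{1/2}t\|$ therefore give
\[
\E\sup_{t\in\mathcal T}\frac1{|A|}\sum_{i\in A}|e_i^Tt|\le\sup_{t\in\mathcal T}\|\Gamma^{1/2}t\|+2\E\sup_{t\in\mathcal T}t^T\bar e .
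\]
For the first claim, take $\mathcal T=\{\Gamma^{1/2}v:\|v\|\le1\}$ and use $\E\|\Gamma^{1/2}\bar e\|^2=\|\Gamma\|_F^2/|A|$. For the second, condition on $B$ and take $\mathcal T=\mathcal K_B$. The first term is bounded in mean by the first claim. In the second term, $\sup_{\mathcal T}t^T\bar e=|B|^{-1}\sum_{k\in B}|e_k^T\bar e|$ and $\E(e_k^T\bar e)^2=\|\Gamma\|_F^2/|A|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a block with its groups $A$ and $B$. Write $U_A=V\Lambda^{1/2}P_A+E_A$, where $P_A=|A|^{-1}\sum_Az_iy_i^T$ and the columns of $E_A$ lie in $\mathcal K_A$. Do the same for $B$. By Lemma~\ref{cut}, uniformly over all choices of signs,
\begin{equation}\label{unif}
\|P_A\|+\|P_B\|=O_P(1),\qquad \|\Gamma^{1/2}E_A\|_F+\|\Gamma^{1/2}E_B\|_F+\|E_B^TE_A\|=O_P(r).
\end{equation}

\emph{The chosen signs are non-degenerate.} We have $U_B^TU_A=P_B^T\Lambda P_A+E_B^TE_A$. The determinant of a sum is a signed sum of minors of the first matrix times complementary minors of the second. A $k\times k$ minor of $P_B^T\Lambda P_A$ is at most $(\|P_A\|\|P_B\|)^k\lambda_1\cdots\lambda_k$ in absolute value. Hence, uniformly over the signs,
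\begin{equation}\label{det}
\det(U_B^TU_A)/\det\Lambda=\det P_A\det P_B+O_P(r/\lambda_m).
\end{equation}

Let $\nu_A=\min_{\|u\|=1}|A|^{-1}\sum_A|u^Tz_i|$. Then $1/\nu_A=O_P(1)$. For $n\to\infty$, this holds because $\nu_A\to\min_u\E|u^T\zeta|>0$ in probability. For fixed $n$, it follows from continuous mapping, since $|A|\ge m$ independent copies of $\zeta$ span $\mathbb R^m$ almost surely.

The convex set $\{|A|^{-1}\sum_Ay_iz_i:|y_i|\le1\}$ has support function $|A|^{-1}\sum_A|u^Tz_i|$, so it contains the ball of radius $\nu_A$. Thus $P_A=\nu_AI$ is attainable with $y_i\in[-1,1]^m$. The determinant is affine in each coordinate of each $y_i$, so some choice of signs gives $|\det P_A|\ge\nu_A^m$. The same holds for $B$. By \eqref{det}, the signs in Definition~\ref{def} satisfy $1/|\det P_A\det P_B|=O_P(1)$. Together with \eqref{unif}, this gives $\|P_A^{-1}\|+\|P_B^{-1}\|=O_P(1)$.

\emph{The error of the block.} Put $D=P_B^{-T}E_B^TE_AP_A^{-1}$ and $M=\Lambda+D$. Then $U_B^TU_A=P_B^TMP_A$, $\|D\|=O_P(r)$ and $\|M^{-1}\|=O_P(1/\lambda_m)$. For $i\notin A\cup B$, define
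\[
\alpha_i=P_A^{-T}E_A^Te_i-D^Tz_i,\qquad \beta_i=P_B^{-T}E_B^Te_i-Dz_i .
\]
Given the observations in $A\cup B$, the mean of $\|E_A^Te_i\|^2$ is $\|\Gamma^{1/2}E_A\|_F^2$, and similarly for $B$. Markov's inequality and \eqref{unif} give $\sum_i(\|\alpha_i\|^2+\|\beta_i\|^2)=O_P(nr^2)$.

By \eqref{model}, $U_A^Tx_i=P_A^T(M^Tz_i+\alpha_i)$ and $U_B^Tx_k=P_B^T(Mz_k+\beta_k)$. Therefore
\[
L_{ik}-z_i^T\Lambda z_k=z_i^TDz_k+z_i^T\beta_k+\alpha_i^Tz_k+\alpha_i^TM^{-1}\beta_k .
\]
Since $\sum\|z_i\|^2=O_P(n)$, the Frobenius norm of this error over the block is $O_P(nr+nr^2/\lambda_m)=O_P(nr)$. Summing over the blocks and symmetrizing proves the first claim.

\emph{The eigenvectors.} The matrix $Z\Lambda Z^T/n$ has the non-zero eigenvalues $\hat\lambda_j(W)$, with the columns of $Z^*/\sqrt n$ as eigenvectors. We use Theorem 2 of Yu et al.\ (2015): if consecutive eigenvalues of a symmetric matrix are at distance $\Delta$ from its other eigenvalues, a symmetric perturbation $H$ moves their eigenspace by angles $\Theta$ with $\|\sin\Theta\|_F\le2\|H\|_F/\Delta$. Applied to one eigenvalue, this gives the last claim. Applied to all $m$, it gives the second, because $1-R^2\le\|\sin\Theta\|_F^2$ and $\hat\lambda_m(W)\ge\lambda_m\nu_A^2|A|/n$.
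\end{proof}

\paragraph{Finding the signs.}
Alon \& Naor (2006) give a polynomial-time algorithm which, for any matrix $C$, finds sign vectors with $v^TCu$ at least $c_0$ times its maximum, where $c_0>0$ is absolute. Start from $C_0=(x_k^Tx_i)_{k\in B,i\in A}$. For $j=1,\dots,m$, apply the algorithm to $C_{j-1}$ to obtain $u_j$ and $v_j$, and put
\[
\pi_j=v_j^TC_{j-1}u_j,\qquad C_j=C_{j-1}-C_{j-1}u_jv_j^TC_{j-1}/\pi_j .
\]
If some $\pi_j$ vanishes, $C_0$ has rank below $m$ and any signs will do. Otherwise, Gaussian elimination gives $\det(v_j^TC_0u_k)_{j,k}=\prod\pi_j$. Since $C_0-C_{j-1}$ has rank below $j$, the $j$th singular value of $Y_B^TC_0Y_A$ is at most $m\pi_j/c_0$ for all sign matrices $Y_A,Y_B$ with $m$ columns. The signs found thus attain the fraction $(c_0/m)^m$ of the maximum.

\section{Proof of Theorem \ref{threshold}(a)}\label{appB}
We build a list of candidate score functions, show that it contains a good one, and select from it using held-out data. The candidates are sums over self-avoiding paths, as in Kong \& Valiant (2017) and Ding et al.\ (2020). Their starting values are found by trying all labels on a small subset, in the spirit of Arora et al.\ (1999).

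In our units, $\lambda_j\to\theta_j$ for $j\le m$, $\lambda_{m+1}\to0$, $\tr\Sigma^2\sim n$ and $\tr\Sigma^4=o(n)$. We write $\E_x$ for expectation over a new observation $x$, with scores $z=z(x)$, and $\|\cdot\|_2$ for the corresponding $L^2$ norm. Clipping is denoted by $[v]_K=v\min(1,K/\|v\|)$.

The constants are chosen in the order $\eta,J,\mathcal Y,K,K',\gamma,\delta,\ell$. They depend only on $\varepsilon$, the $\theta_j$ and the law of $\zeta$. It suffices to prove the claim with a fixed multiple of $\varepsilon$. Put
\[
\rho=\frac{J+3}{J-1},\qquad\kappa'=\frac{\kappa}{1+\eta},\qquad \Omega_0=\diag\Big\{\Big(1-\frac{\rho}{\kappa'^2\theta_j^2}\Big)^{-1}\Big\}.
\]
Take $\eta$ so small and $J$ so large that $\rho<\kappa'^2\theta_m^2$ and
\begin{equation}\label{choice}
\Big(\frac J{J+3}\Big)^m\frac1{\det(\Omega_0+2\eta I)}\ge\prod_j\Big(1-\frac1{\kappa^2\theta_j^2}\Big)-\varepsilon .
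\end{equation}
Form disjoint groups $I_0,I_1,\dots,I_J,A,B$, each of size $b=\lfloor n/(J+3)\rfloor$.

\subsection{Weights}
Let $d(y)=y^T\Sigma y/n$ and $\hat d(y)=(nb)^{-1}\sum_{k\in I_0}(x_k^Ty)^2$. By (B2), there are $t_n\to0$ with $\E\{(x_1^Tx_2)^2;|x_1^Tx_2|>t_nn\}=o(n)$. Splitting at this level and bounding the variance of the truncated part gives
\[
\E|\hat d(x)-d(x)|\le o(1)+t_n(\tr\Sigma^2/b)^{1/2}\to0 .
\]
From now on we condition on $I_0$. Outside an event of vanishing probability, $\E_x|\hat d-d|$ is below a fixed null sequence.

Let $a_0=(d+\eta)^{-1/2}$, and let $\mathcal G$ be the set of $y$ such that
\[
|\hat d(y)-d(y)|\le\eta,\qquad\|z(y)\|\le n^{1/4},\qquad\|\E_x\{a_0(x)\,z\,x^Ty\}\|\le n^{1/4}.
\]
The integral operator with kernel $x^Ty$ has norm $\lambda_1$, so the last function of $y$ is bounded in $L^2$. Hence $\Pr(x\in\mathcal G)\to1$. Put $a=(\hat d+\eta)^{-1/2}1_{\mathcal G}$. Then $a\le\eta^{-1/2}$, uniform integrability gives $\|(a-a_0)z\|_2\to0$, and
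\begin{equation}\label{row}
a(y)^2\,\E_x(x^Ty)^2\le n\quad\text{for all }y .
\end{equation}
By H\"older's inequality,
\[
\E|u^Tz|^{4/3}\le\{\E a_0(u^Tz)^2\}^{2/3}(\E d+\eta)^{1/3}.
\]
As $\E d\to1$, it follows that $Q=\E(azz^T)\succeq\kappa'I$ for large $p$.

For the analysis, attach to each observation an independent mark $\chi$, equal to one with probability $\delta$ and zero otherwise. On functions of a marked observation, define
\[
(T\phi)(x)=\E_y\{x^Ty\,a(y)\phi(y)\},\qquad (T^\circ\phi)(x)=z^T\Lambda\E(az\phi).
\]
These operators are uniformly bounded, and $\|T-T^\circ\|\le\lambda_{m+1}\eta^{-1/2}\to0$ by \eqref{model}. Let $T_1(x,y)=x^Ty\,a(y)$ and $T_{q+1}(\cdot,y)=T\,T_q(\cdot,y)$. By \eqref{row} and the definition of $\mathcal G$,
\[
\|T^\circ T_1(\cdot,y)\|_2\le\lambda_1\{\eta^{-1/2}n^{1/4}+\sqrt n\,\|(a-a_0)z\|_2\}=o(\sqrt n).
\]
Consequently,
\begin{equation}\label{col}
\sup_y\|T_1(\cdot,y)\|_2^2\le n,\qquad\sup_y\|T_q(\cdot,y)\|_2^2=o(n)\quad\text{for each }q\ge2 .
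\end{equation}

\subsection{Path averages}
For a training set of $N=(J-1)b$ observations and a function $\beta$, let
\begin{equation}\label{path}
f_\beta(x)=\frac{(N-\ell)!}{N!}\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}T_1(x,x_{i_1})T_1(x_{i_1},x_{i_2})\cdots T_1(x_{i_{\ell-1}},x_{i_\ell})\,\beta(x_{i_\ell}).
\end{equation}
Note that $n/N\to\rho$.

\begin{lemma}\label{paths}
Fix $\ell$. Uniformly over real functions $\beta$ bounded by a given constant,
\[
\E f_\beta(x)^2\le\sum_{k=0}^{\ell}\rho^k\|T^{\ell-k}\beta\|_2^2+o(1),\qquad \E\big\|\E_x(zf_\beta)-\E_x(zT^\ell\beta)\big\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Expand the square as an average over pairs of paths, and classify the pairs by which positions carry equal indices. The number of patterns depends only on $\ell$. A pattern with $k$ shared indices has relative frequency $(1+o(1))N^{-k}$.

Let $y_0=x$, and let $y_1,\dots,y_k$ be the shared observations in their order along the first path. Integrating out its other observations turns the first path into
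\[
F=\phi(y_k)\prod_{j=1}^kT_{q_j}(y_{j-1},y_j),\qquad\phi=T^{\ell-q_1-\dots-q_k}\beta,
\]
where $q_j\ge1$ are the gaps between shared positions. The second path gives a function $F'$ of the same form, possibly with other gaps and another order of $y_1,\dots,y_k$. Integrating over $y_0,y_1,\dots$ in turn and using \eqref{col}, we get
\begin{equation}\label{F}
\E F^2\le n^k\|\phi\|_2^2,\qquad\text{and}\qquad \E F^2=o(n^k)\ \text{ if some }q_j\ge2 .
\end{equation}
By the Cauchy--Schwarz inequality, we need only consider patterns in which the shared observations are the first $k$ of both paths. If their orders agree, the contribution is at most $\rho^k\|T^{\ell-k}\beta\|_2^2+o(1)$. It remains to prove that $\E FF'=o(n^k)$ if the orders differ.

Here $\phi=T^{\ell-k}\beta$ is either $\beta$ or, up to $o(1)$ in $L^2$, a linear function of $z$ with bounded coefficients. By uniform integrability and \eqref{F}, we may replace it by a uniformly bounded function, at the cost of an arbitrarily small multiple of $n^k$.

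Suppose that the paths agree up to $y_{t-1}$, after which the first goes to $y_t$ and the second to $y_u$, with $u>t$. We may multiply $F$ by $1\{|y_{u-1}^Ty_u|\le n\}$. To see this, take the square of the discarded part and bound $a(y_k)\phi(y_k)$ by a constant. Integrate over $y_0,\dots,y_{u-2}$ in increasing order and over $y_k,\dots,y_{u+1}$ in decreasing order. Each step removes an end point of the path, and gives a factor of at most $n$ by \eqref{row}, applied with the weight of its neighbour. The result is at most
\[
Cn^{k-1}\E\{(x_1^Tx_2)^2;|x_1^Tx_2|>n\}=o(n^k).
\]

After this truncation, write
\[
FF'=\prod_{j<t}T_1(y_{j-1},y_j)^2\cdot(y_{t-1}^Ty_t)(y_{t-1}^Ty_u)\cdot HH'.
\]
The remainders $H$ and $H'$ depend only on $y_t,\dots,y_k$. Each contains the weights of these points and $k-t$ inner products. Integrating the first product over $y_0,\dots,y_{t-2}$ gives a function $w(y_{t-1})$ with $0\le w\le n^{t-1}$. Thus $\E FF'=\E\Phi_1\Phi_2$, where
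\[
\Phi_1=y_t^T\,\E\{w(x)xx^T\}\,y_u,\qquad\Phi_2=\E(HH'\mid y_t,y_u).
\]
Since $0\preceq\E(wxx^T)\preceq n^{t-1}\Sigma$, we have $\E\Phi_1^2\le n^{2t-2}\tr\Sigma^4=o(n^{2t-1})$.

In $H^2$, bound the truncated squared inner product by $n^2$. Two paths remain, starting at $y_t$ and at $y_u$. Integrate each from its far end, bounding the weight at that end by a constant and using \eqref{row} at every step. This gives $\E(H^2\mid y_t,y_u)\le Cn^{k-t+1}$. Also $\E H'^2\le Cn^{k-t}$. The conditional Cauchy--Schwarz inequality yields $\E\Phi_2^2\le Cn^{2k-2t+1}$. Hence $\E\Phi_1\Phi_2=o(n^k)$, which proves the first claim.

For the second claim, $\E_x(zf_\beta)$ has mean $\E_x(zT^\ell\beta)$. Expand its squared norm in the same way. The pattern with $k=0$ gives the squared norm of the mean, up to $o(1)$. For $k\ge1$, the factor $T_{q_1}(y_0,y_1)$ in $F$ is replaced by $\E_x\{zT_{q_1}(x,y_1)\}$. This is uniformly $o(\sqrt n)$: for $q_1\ge2$ by \eqref{col}, and for $q_1=1$ because it equals $a(y_1)\Lambda z(y_1)$. As in \eqref{F}, these patterns contribute $o(1)$.
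\end{proof}

\subsection{A good candidate}
Let $\psi(z)$ be the nearest point to $z$ in a finite set $\mathcal Y\subset\mathbb R^m$. By (A), we can fix $\mathcal Y$ so that $Q_1=\E\{a\psi(z)z^T\}$ satisfies $\|Q_1-Q\|\le\kappa'/2$ for large $p$. Letting the operators act on each coordinate, put
\[
\beta=\chi\psi(z),\qquad G=\delta^{-1}(Q\Lambda)^{-\ell}QQ_1^{-1},\qquad f=Gf_\beta .
\]
We have $T^\circ\beta=\delta Q_1\Lambda z$ and $T^\circ z=Q\Lambda z$. Hence $T^{\ell-k}G\beta=(Q\Lambda)^{-k}z+o(1)$ in $L^2$ for $0\le k<\ell$.

Let $M=\Lambda^{1/2}Q\Lambda^{1/2}$, so that $M\succeq\kappa'\Lambda$ and $(Q\Lambda)^{-k}=\Lambda^{-1/2}M^{-k}\Lambda^{1/2}$. Apply Lemma~\ref{paths} to all linear combinations of the coordinates of $G\beta$. It shows that $\E_x(fz^T)\to I$ in probability, and that
\[
\E ff^T\preceq\sum_{k\ge0}\rho^k\Lambda^{-1/2}M^{-k}\Lambda M^{-k}\Lambda^{-1/2}+\Big\{\frac C\delta\Big(\frac{\rho}{\kappa'^2\theta_m^2}\Big)^{\ell}+o(1)\Big\}I,
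\]
where $C$ does not depend on $\delta$ or $\ell$. Since $\Lambda\preceq M/\kappa'$ and inversion reverses the matrix order,
\begin{align*}
\sum_{k\ge1}\rho^kM^{-k}\Lambda M^{-k}&\preceq\frac1{\kappa'}\sum_{k\ge1}\rho^kM^{1-2k}
=\frac\rho{2\kappa'}\big\{(M-\sqrt\rho I)^{-1}+(M+\sqrt\rho I)^{-1}\big\}\\
&\preceq\rho\Lambda(\kappa'^2\Lambda^2-\rho I)^{-1}.
\end{align*}
Whatever $\delta$ is, we can therefore choose $\ell$ so that
\begin{equation}\label{second}
\E ff^T\preceq\Omega_0+\eta I\quad\text{for large }p .
\end{equation}
Both conclusions remain true when the entries of $G$ are rounded to multiples of $1/n$, which we now do.

For a tuple $\mathbf f=(f_1,\dots,f_J)$ of functions with values in $\mathbb R^m$, define
\[
\bar f=\frac1J\sum_tf_t,\qquad\Xi=\E_x(\bar fz^T),\qquad\Omega=\frac1J\sum_t\E_x(f_tf_t^T),\qquad\Psi(\mathbf f)=\frac{(\det\Xi)^2}{\det(\Omega+\eta I)} .
\]
Let $f_t^*$ be $[f]_K$, trained on the groups $I_s$ with $1\le s\le J$ and $s\ne t$. Clipping decreases $ff^T$. It changes $\E_x(fz^T)$, in mean, by at most $(\E\|f\|^2)^{1/2}\{\E(\|z\|^2;\|f\|>K)\}^{1/2}$. By \eqref{second} and uniform integrability, we can thus fix $K$, independently of $\delta$ and $\ell$, so that $\limsup\E\{1-(\det\Xi)^2\}_+\le\varepsilon\eta^m$ for $\mathbf f^*$. The function $1/\det$ is convex and decreasing on positive definite matrices, so Jensen's inequality gives
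\begin{equation}\label{oracle}
\liminf\E\Psi(\mathbf f^*)\ge1/\det(\Omega_0+2\eta I)-\varepsilon .
\end{equation}

\subsection{Selection}
For $t=1,\dots,J$, the $t$th list consists of all functions $[Gf_\beta]_K$, with $f_\beta$ of the form \eqref{path} on the training set of $f_t^*$, in which
\begin{itemize}
\item the weights are $(\hat d(x_i)+\eta)^{-1/2}$, except that at most $\delta n$ of them are set to zero;
\item the labels $\beta(x_i)$ are zero, except that at most $\delta n$ of them take values in $\mathcal Y$;
\item the entries of $G$ are multiples of $1/n$ in $[-n,n]$.
\end{itemize}
These lists can be computed from the data. They contain the $f_t^*$ with probability tending to one. For large $n$, the number of tuples with one function from each list is at most $e^{h(\delta)n}$, where $h(\delta)\to0$ as $\delta\to0$ and $h$ does not depend on $\ell$.

A tuple defines scores $Z'$, with row $f_t(x_i)^T$ for $i\in I_t$, $t\ge1$, and zero rows elsewhere. Let $\hat\Omega=Z'^TZ'/(Jb)$. For $D\subset B$ with $|D|\le\gamma b$, put
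\[
U=\frac1b\sum_{k\in B\setminus D}x_k\bar f(x_k)^T,\qquad \hat S(\mathbf f,D)=\frac1b\sum_{i\in A}\bar f(x_i)\,[U^Tx_i]_{K'}^T .
\]
The rule returns the scores of a tuple maximizing
\[
\hat\Psi(\mathbf f)=\frac{\min_D\det\hat S(\mathbf f,D)}{\theta_1\cdots\theta_m\det(\hat\Omega+\eta I)} .
\]

The matrices $\Xi$ and $\Omega$ are bounded in terms of $K$, and the regularized determinants are at least $\eta^m$. We can therefore fix $\varepsilon'>0$ so that errors of norm $4\varepsilon'$ in $\Xi$, $\Omega$ and $\Xi\Lambda\Xi^T$ change the ratios in question by less than $\varepsilon/2$. Our estimates hold simultaneously for all tuples and all $D$, unless stated otherwise.

(i) The $t$th list is independent of $I_t$. Truncate $z$ at a large fixed level, and apply Hoeffding's inequality and a union bound. For small $\delta$, the matrices $\hat\Omega$ and $Z'^TZ/(Jb)$ are within $\varepsilon'$ of $\Omega$ and $\Xi$, with probability tending to one.

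(ii) Lemma~\ref{cut}, applied to the $x_k$, gives $\E\sup\|\Sigma^{1/2}U\|_F\le\sqrt mK\{\lambda_1+2(\tr\Sigma^2/b)^{1/2}\}$, which is bounded. Clipping at $K'$ changes $\E_x(\bar fx^T)U$ by at most $K\|\Sigma^{1/2}U\|_F^2/K'$. Fix $K'$ so that this is below $\varepsilon'$ with probability at least $1-\varepsilon$. The lists and $U$ are independent of $A$. For small $\gamma$ and $\delta$, Hoeffding's inequality and a union bound over $(\mathbf f,D)$ then show that, with probability at least $1-\varepsilon-o(1)$, $\hat S$ is within $2\varepsilon'$ of
\begin{equation}\label{split}
\E_x(\bar fx^T)U=\Xi\Lambda\,\frac1b\sum_{k\in B\setminus D}z_k\bar f(x_k)^T+\frac1b\sum_{k\in B\setminus D}g_k\bar f(x_k)^T,\qquad g_k=\E_x(\bar fe^T)e_k .
\end{equation}

(iii) The lists are independent of $B$. Omitting $D$ changes the first average in \eqref{split} by at most $K(\gamma b^{-1}\sum_B\|z_k\|^2)^{1/2}$. As in (i), for small $\gamma$ and $\delta$ the first term is within $\varepsilon'$ of $\Xi\Lambda\Xi^T$, with probability tending to one.

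(iv) Given the lists, $\E\|g_k\|^2\le K^2\lambda_{m+1}^2\to0$ for each tuple. For the single tuple $\mathbf f^*$, the second term in \eqref{split} is therefore $o_P(1)$, uniformly in $D$. For a general tuple, take $D=\{k\in B:\|g_k\|>\gamma\}$. If $\delta$ is small relative to $\gamma$, Hoeffding's inequality shows that all these sets have at most $\gamma b$ elements, with probability tending to one. For this $D$, the second term is at most $K\gamma$, which we take below $\varepsilon'$.

Now $\det(\Xi\Lambda\Xi^T)=(\det\Xi)^2\det\Lambda$ and $\det\Lambda\to\theta_1\cdots\theta_m$. With probability at least $1-\varepsilon-o(1)$, we thus have $\hat\Psi\le\Psi+\varepsilon$ for every tuple and $\hat\Psi(\mathbf f^*)\ge\Psi(\mathbf f^*)-\varepsilon$. The selected tuple then has $\Psi\ge\Psi(\mathbf f^*)-2\varepsilon$. By (i) and $Z^TZ/n\to I$, its scores satisfy
\[
R^2(Z')\ge\Big(\frac J{J+3}\Big)^m\Psi(\mathbf f^*)-4\varepsilon .
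\]
Finally, $0\le\Psi\le1$, since $\Xi\Xi^T\preceq\Omega$. Taking expectations and using \eqref{oracle} and \eqref{choice} completes the proof. \qed

\section{Proofs of the lower bounds}\label{appC}

\begin{proof}[Proof of Theorem \ref{threshold}(b)]
By symmetry, $\E|\zeta_m|^{4/3}=\kappa^{2/3}$. Put $\sigma^2=\kappa^{-2/3}|\zeta_m|^{4/3}$, so that $\E\sigma^2=1$. Let $\Gamma_0=\diag(\tau_k)$ be any positive definite matrix of order $p-m+1$ with $\max\tau_k\to0$ and $\sum\tau_k^2\sim n$. For a vector $v$, and $\xi$ standard normal and independent of $\zeta$, let
\[
x=\big(\sqrt{\theta_1}\zeta_1,\ \dots,\ \sqrt{\theta_{m-1}}\zeta_{m-1},\ \ \zeta_mv+\sigma\Gamma_0^{1/2}\xi\big).
\]

\emph{The conditions hold if $\|v\|^2\to\theta_m$.} The covariance matrix is block diagonal, with last block $vv^T+\Gamma_0$. The largest eigenvalue of this block tends to $\theta_m$, and the others interlace the $\tau_k$. This gives (B1) and $\omega^2\sim n$. Since $\|\Gamma_0\|\to0$, the standardized leading score of the block is $\pm\zeta_m+o(1)$ in $L^2$, which gives (A). Finally, $x_1^Tx_2$ is the sum of $\sigma_1\sigma_2\xi_1^T\Gamma_0\xi_2$ and a term bounded in $L^2$. The former has third absolute moment $O(n^{3/2})$, as $\E\sigma^3=1/\kappa$. This gives (B2).

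\emph{Reduction to unknown signs.} Draw $v$ from $N(0,\theta_m\Gamma_0^2/n)$, so that $\|v\|^2\to\theta_m$ in probability. Let $w=(\zeta_{1m},\dots,\zeta_{nm})^T$. Reveal the $|w_i|$ and all $\zeta_{ij}$ with $j<m$, and condition on them. The signs of the $w_i$ remain independent and uniform. Put $u_i=w_i/\sigma_i$, with $0/0=0$. Almost surely,
\[
\frac1n\sum u_i^4\to\kappa^2,\qquad\frac1n\|w\|^2\to1,\qquad\frac1{n^2}\sum w_i^4\to0 .
\]
Multiply the last block of $x_i$ by $\sigma_i^{-1}\Gamma_0^{-1/2}$. If $\sigma_i=0$, the block is known to be zero and we replace it by an independent standard normal vector. No information is lost. Given the signs, and with $v$ integrated out, the rows of the resulting matrix are independent $N(0,I_n+c_kuu^T)$, where $c_k=\theta_m\tau_k/n$.

\emph{The second moment.} We use a second moment argument of the kind in Banks et al.\ (2018). Let $\mathcal L_u$ be the likelihood ratio with respect to standard normal rows, and let $\E_0$ be expectation under the latter. Let $(u',w')$ come from an independent copy of the signs. A Gaussian integral gives
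\[
\E_0\mathcal L_u\mathcal L_{u'}=\prod_k\{1-c_k^2(u^Tu')^2\}^{-1/2}\le\exp\Big\{(1+o(1))\frac{\theta_m^2(u^Tu')^2}{2n}\Big\},
\]
since $\max_kc_k\|u\|^2\to0$ and $\sum c_k^2\sim\theta_m^2/n$. The variable $u^Tu'$ is a sum of the $u_i^2$ with independent random signs. It is therefore sub-Gaussian, and $\E\exp\{t(u^Tu')^2/2\}\le(1-t\sum u_i^4)^{-1/2}$ for $0\le t<1/\sum u_i^4$. As $\kappa\theta_m<1$, some power greater than one of $\E_0\mathcal L_u\mathcal L_{u'}$ has bounded mean.

Let $\Pi$ be the projection onto the columns of $Z'$, so that $\|\Pi\|_F^2\le m$. By the Cauchy--Schwarz inequality,
\[
\E\,w^T\Pi w=\E_0\tr\{\Pi\,\E_u(\mathcal L_uww^T)\}\le\sqrt m\,\big[\E_{u,u'}\{(w^Tw')^2\E_0\mathcal L_u\mathcal L_{u'}\}\big]^{1/2}.
\]
The ratio $w^Tw'/n$ is bounded and has second moment $n^{-2}\sum w_i^4\to0$. By H\"older's inequality, the right-hand side is $o(n)$.

Thus $w^T\Pi w/\|w\|^2\to0$ in probability under the prior. We can then pick a deterministic sequence of $v$, with $\|v\|^2\to\theta_m$, along which the same holds. The column space of $Z$ contains a vector $\tilde w$ with $\|\tilde w-w\|^2=o_P(n)$. Since $R^2$ is at most the smallest squared canonical correlation, $R^2(Z')\le\tilde w^T\Pi\tilde w/\|\tilde w\|^2\to0$.
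\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $t=\min\{1,\omega/(\sqrt n\lambda_m)\}$. As $p-m\ge n$, we have $r\le2\omega/\sqrt n$, so it suffices to prove a bound of order $t^2$. Draw the eigenvectors of $\Sigma$ uniformly at random. Then $X$ is independent of $Z$ given $X^TX$.

The matrix $(e_i^Te_k)$ is $\lambda_p$ times a Wishart matrix with $p-m$ degrees of freedom. Centred and divided by $\omega$, it approaches in total variation, as $p/n^3\to\infty$, a symmetric matrix $H$ with independent centred normal entries of variance one above the diagonal and two on it (Jiang \& Li, 2015; Bubeck et al., 2016). For large $C$, and at a cost of $1/8$ in probability, we may thus suppose that $Z\Lambda Z^T+\omega H$ is observed.

Write the last column of $Z$ as $w=\sqrt{1-t^2}\,w_0+t\xi$, with $w_0$ and $\xi$ independent standard normal vectors. Reveal $w_0$ and the other columns. Let $w'$ be obtained by resampling $\xi$, and note that $w-w'$ and $w+w'$ are independent. The conditional mutual information between $\xi$ and the data is at most the mean Kullback--Leibler divergence
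\[
\frac{\lambda_m^2}{4\omega^2}\E\|ww^T-w'w'^T\|_F^2\le\frac{\lambda_m^2}{4\omega^2}\E\|w-w'\|^2\,\E\|w+w'\|^2\le\frac{2t^2n^2\lambda_m^2}{\omega^2}\le2n .
\]

Let $\Pi$ be the projection onto the columns of $Z'$, and let $\mathcal E$ be the event $\|w-\Pi w\|^2\le c_1t^2n$. If the data were conditionally independent of $\xi$, its probability would be at most $\Pr(\chi^2_{n-m}\le c_1n)\le(2ec_1)^{n/4}$. Fano's inequality therefore gives
\[
\Pr(\mathcal E)\le\frac{2n+\log2}{(n/4)\log\{1/(2ec_1)\}}\le\frac18
\]
for a small absolute $c_1$. Also $\Pr(\|w\|^2>8n)\le1/8$. Hence
\[
1-R^2(Z')\ge\|w-\Pi w\|^2/\|w\|^2\ge c_1t^2/8
\]
with probability at least $5/8$ on average over the eigenvectors, and so for some choice of them.
\end{proof}

\end{document}
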